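# Linear convergence of cyclic projections onto three or more convex sets: the subtransversality constant can be exponential in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke, Teboulle and Thao proved that two closed convex sets are subtransversal at a common point if all alternating projections sequences starting nearby converge R-linearly with a common rate $c$. Their bound on the subtransversality constant depends on $c$ alone. We show that for three sets any such bound must grow exponentially with the dimension $n$, even for cones meeting only at the origin. Upper bounds and a second, polyhedral construction determine the growth up to absolute constants in the exponent. For $m\ge3$ closed convex sets, $c\in[1/2,1)$ and large $n$, the worst constant compatible with the rate $c$ is $m^{\Theta(n)}/\sqrt{1-c}$. If the intersection is a single point, it is $2^{\Theta(n)}\sqrt{m/(1-c)}$.

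**2020 Mathematics Subject Classification:** Primary 49J53, 65K10. Secondary 47H09, 90C25.

## 1 Introduction

Subtransversality, also called linear regularity, is the standard hypothesis under which cyclic projections onto convex sets converge linearly. Its constant gives a rate that does not involve the dimension [2, 5]. For two sets, Luke, Teboulle and Thao [7, Theorem 5.4] proved a converse of the same quality: a common R-linear rate $c$ forces subtransversality with a constant of order at most $1/(1-c)$. R-linear convergence concerns only the tail of a sequence. Their proof reaches back to the starting point because the ratio of consecutive step lengths never decreases [7, Lemma 5.1]. We ask how much of this quantitative converse remains true for more than two sets.

The converses for general iterations in [7, Theorem 3.12] and [10] assume that the distance to the solution set contracts at every step, which excludes a slow initial phase. The nonconvex converse [7, Theorem 4.15] assumes a bound on the length of that phase. For subspaces, the relation between regularity and speed is studied in [1, 3], and a resolvent estimate of Davies and Simon [4] shows that the constant grows at most linearly with the dimension (Remark 2.5). For general convex sets we find exponential growth.

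Section 2 defines the worst constant compatible with a given rate (Definition 2.3). Section 3 bounds it from above, first for arbitrary intersections (Theorem 3.3) and then, with a better dependence on the number of sets, for single points (Theorem 3.4). Our main results are two constructions. Section 4 gives three cones for which every sequence has a prescribed rate, although the subtransversality constant is exponential in the dimension (Theorem 4.1). One of the cones is redundant, so the feasibility problem itself is of the kind treated in [7]. Section 5 shows that for larger intersections the base of the exponential must grow as a power of the number of sets (Theorem 5.1). In both constructions the difficulty is to exclude slow convergence from every starting point. Corollary 5.4 collects the estimates.

The numerical constants in the exponents of our upper and lower bounds are far apart, and we leave their optimal values open.

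## 2 Notation and basic definitions

Let $\mathbb E$ be a Euclidean space of dimension $n$. Let $\mathcal C=(C_1,\dots,C_m)$, $m\ge2$, be a list of closed convex subsets, repetitions allowed, whose intersection $C$ is nonempty. We write $P_A$ for the projector onto $A$, $t_+:=\max\{t,0\}$, and
$$T:=P_{C_m}\cdots P_{C_1},\qquad g(x):=\max_i\operatorname{dist}(x,C_i).$$
The mapping $T$ is nonexpansive and the function $g$ is convex. A *cyclic projections sequence* is a sequence $x_k=T^kx_0$, $k\in\mathbb N$.

**Definition 2.1** (R-linear convergence). A sequence $(x_k)$ converges *R-linearly with rate* $c\in(0,1)$ to $\tilde x$ if $\|x_k-\tilde x\|=O(c^k)$. The implied constant may depend on the sequence.

**Definition 2.2** (subtransversality constant). For $\bar x\in C$, the number $\operatorname{sr}[\mathcal C](\bar x)$ is the infimum of all $\kappa\ge0$ such that $\operatorname{dist}(x,C)\le\kappa g(x)$ for all $x$ near $\bar x$.

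If the sets are cones, homogeneity gives $\operatorname{sr}[\mathcal C](0)\ge\operatorname{dist}(x,C)/g(x)$ for every $x\notin C$.

**Definition 2.3** (worst-case constants). Let $K(m,n,c)$ be the supremum of $\operatorname{sr}[\mathcal C](\bar x)$ over all $\mathcal C$ and $\bar x\in C$ such that every cyclic projections sequence starting sufficiently close to $\bar x$ converges R-linearly with rate $c$. Let $K_0(m,n,c)$ be the same supremum under the additional requirement $C=\{\bar x\}$.

We use two elementary properties of projectors.

**Lemma 2.4** (basic estimates). *For all $x,y\in\mathbb E$, $p\in C$ and $s\in\mathbb N$,*
$$g(x)^2\le m\left(\|x-p\|^2-\|Tx-p\|^2\right),\tag{1}$$
$$\|T^sx-y\|^2\le\|x-y\|^2+ms\,g(y)^2.\tag{2}$$
*In particular,*
$$\|T^sx-x\|\le\sqrt{ms}\,g(x).\tag{3}$$

*Proof.* Put $z_0=x$ and $z_i=P_{C_i}z_{i-1}$. Then $g(x)\le\sum_i\|z_i-z_{i-1}\|$ and $\|z_i-z_{i-1}\|^2\le\|z_{i-1}-p\|^2-\|z_i-p\|^2$. The Cauchy–Schwarz inequality gives (1).

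For $z\in\mathbb E$ and $v=z-P_{C_i}z$ we have $\langle v,y-P_{C_i}z\rangle\le\langle v,y-P_{C_i}y\rangle\le\|v\|g(y)$. Therefore
$$\|P_{C_i}z-y\|^2=\|z-y\|^2-\|v\|^2+2\langle v,y-P_{C_i}z\rangle\le\|z-y\|^2+g(y)^2.$$
Applying this $ms$ times gives (2). ∎

By (1), every cyclic projections sequence is Fejér monotone with respect to $C$ and satisfies $g(x_k)\to0$. It therefore converges to a point of $C$.

**Remark 2.5** (two sets and subspaces).

(a) Theorem 5.4 and Proposition 4.7 of [7] give $K(2,n,c)\le1+2/(1-c)$ for every $n$.

(b) Davies and Simon [4] proved that $\|(\lambda-M)^{-1}\|\le\cot(\frac{\pi}{4n})/\operatorname{dist}(\lambda,\operatorname{spec}M)$ for every $n\times n$ matrix $M$ and every $\lambda\notin\operatorname{spec}M$ with $|\lambda|\ge\|M\|$. If the $C_i$ are subspaces and all sequences have rate $c$, then $T$ has spectral radius at most $c$ on $C^\perp$. Taking $\lambda=1$ and using (3) gives $\operatorname{sr}[\mathcal C](0)\le\frac{4n\sqrt m}{\pi(1-c)}$. Thus subspaces cannot produce exponential growth.

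## 3 Upper bounds on the subtransversality constant

A sequence that starts slowly and ends quickly passes through all intermediate speeds. We show that its directions at widely different speeds have almost nonpositive inner products. The dimension limits the number of such directions.

### 3.1 Time scales and almost obtuse directions

The first lemma selects the times to be compared.

**Lemma 3.1** (separated time scales). *Let $(e_k)$ be nonnegative and nonincreasing, with $e_0>0$ and $e_k=O(c^k)$ for some $c\in(0,1)$. Let $R\ge2$ and $q\ge1$ be integers, put $L_i:=R^{4i}\lceil1/(1-c)\rceil$, and suppose that $e_{4L_q}>e_0/2$.*

*Then there are indices $k_0\ge\dots\ge k_q$, with all $e_{k_i}>0$, that have the following property. For $0\le h<i\le q$, set*
$$j:=k_i,\qquad l:=k_h,\qquad\varepsilon:=R^{h-i},\qquad s:=\sqrt{L_hL_i}\in\mathbb N.$$
*Then*
$$e_{l+s}^2\le2\varepsilon^2e_l^2\qquad\text{and}\qquad e_{j+r}^2\ge\left(1-\frac{\varepsilon^2r}{s}\right)e_j^2\quad(1\le r\le s).\tag{4}$$

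*Proof.* Let $E_k:=\sum_{\nu\ge k}e_\nu^2$. The hypothesis gives $E_0\ge L_qe_0^2$.

There is an index $k^*$ with $E_{k^*}<L_0e_{k^*}^2$. Otherwise $E_{k+1}\ge(1-1/L_0)E_k\ge cE_k$ for all $k$, which contradicts $E_k=O(c^{2k})$. Note that $k^*>0$ and $e_{k^*}>0$. Let $k_i$ be the last index $k<k^*$ with $E_k\ge L_ie_k^2$.

By the choice of $l$,
$$s\,e_{l+s}^2\le E_l=e_l^2+E_{l+1}\le(1+L_h)e_l^2\le2L_he_l^2.$$
Since $L_h/s=\varepsilon^2$, this is the first inequality in (4).

Next, $(k^*-j)e_j^2\ge E_j-E_{k^*}\ge(L_i-L_0)e_j^2\ge s\,e_j^2$, so $j+s\le k^*$. For $1\le r\le s$ the choice of $j$ gives
$$L_ie_{j+r}^2>E_{j+r}\ge E_j-re_j^2\ge(L_i-r)e_j^2.$$
Since $1/L_i=\varepsilon^2/s$, this is the second inequality. ∎

The next lemma is a perturbation of the classical fact that at most $2n$ unit vectors in $\mathbb E$ can have pairwise nonpositive inner products [8].

**Lemma 3.2** (almost obtuse directions). *Let $\beta>0$ and $R\ge4\beta+1$. If unit vectors $u_0,\dots,u_q\in\mathbb E$ satisfy $\langle u_h,u_i\rangle\le\beta R^{h-i}$ whenever $h<i$, then $q<3n$.*

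*Proof.* Split the Gram matrix entrywise into positive and negative parts, $G=G^+-G^-$. The row sums of the symmetric matrix $G^+$ are at most $1+2\beta/(R-1)\le3/2$, so $\|G^+\|\le3/2$.

Let $a\in\mathbb R^{q+1}$ and $b_i:=|a_i|$. Since $b^\top Gb\ge0$,
$$a^\top Ga\le b^\top(G^++G^-)b\le2\,b^\top G^+b\le3\|a\|^2.$$
Hence $q+1=\operatorname{tr}G\le3\operatorname{rank}G\le3n$. ∎

### 3.2 From the rate to the constant

The general estimate requires linear convergence of only one sequence.

**Theorem 3.3** (arbitrary intersections). *If a cyclic projections sequence $(x_k)$ converges R-linearly to $\tilde x$ with rate $c\in(0,1)$, then*
$$\|x_0-\tilde x\|\le6\,(9m)^{6n}\sqrt{\frac m{1-c}}\;g(x_0).$$
*Consequently $K(m,n,c)\le6\,(9m)^{6n}\sqrt{m/(1-c)}$.*

*Proof.* We may assume $\tilde x=0\ne x_0$. Put $e_k:=\|x_k\|$, $R:=9m$ and $q:=3n$. It suffices to prove
$$e_{4L_q}\le e_0/2.\tag{5}$$
Indeed, (5) and (3) give $e_0/2\le\sqrt{4mL_q}\,g(x_0)$. Since $L_q\le2R^{12n}/(1-c)$, it follows that
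$$e_0\le6R^{6n}\sqrt{\frac m{1-c}}\;g(x_0).\tag{6}$$

Suppose that (5) fails. Apply Lemma 3.1, put $u_i:=x_{k_i}/e_{k_i}$, and fix $h<i$ with the associated $j,l,\varepsilon,s$. By (1) and (4) with $r=1$,
$$\sqrt{ms}\,g(x_j)\le m\varepsilon e_j.\tag{7}$$
By (4) we also have $e_{l+s}\le e_l/2$. Since $j\le l$ and $T$ is nonexpansive, (3) and (7) yield
$$e_l/2\le\|x_{l+s}-x_l\|\le\|x_{j+s}-x_j\|\le m\varepsilon e_j.$$

Thus $y:=\frac{e_l}{2m\varepsilon}u_i$ lies on the segment $[0,x_j]$. As $g$ is convex and $g(0)=0$, inequality (7) gives $ms\,g(y)^2\le e_l^2/4$. Expanding (2) with $x=x_l$, we obtain
$$2\langle x_l,y\rangle\le\tfrac54e_l^2+2e_{l+s}\|y\|.$$
Division by $2e_l\|y\|$ gives
$$\langle u_h,u_i\rangle\le\tfrac54m\varepsilon+\sqrt2\,\varepsilon\le2m\varepsilon.$$
Lemma 3.2 with $\beta=2m$ now contradicts $q=3n$. ∎

When the intersection is a single point, all sequences have the same limit, and $T$ is almost positively homogeneous near it. This removes $m$ from the base of the exponential.

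**Theorem 3.4** (single-point intersections). *For all $m\ge2$, $n\ge1$ and $c\in(0,1)$,*
$$K_0(m,n,c)\le6\cdot13^{6n}\sqrt{\frac m{1-c}}.$$

*Proof.* Let $C=\{0\}$, and suppose that all sequences starting near $0$ have rate $c$. As $\rho\downarrow0$, the sets $C_i/\rho$ increase, and their projectors converge pointwise to the projector onto the closed cone generated by $C_i$. Hence $T(\rho\,\cdot)/\rho$ converges to a nonexpansive, positively homogeneous mapping $D$. By nonexpansiveness, $T^s(\rho\,\cdot)/\rho\to D^s$ uniformly on the unit sphere for each $s$.

Take $R:=13$ and $q:=3n$. Lemma 3.1 involves finitely many pairs $(s,\varepsilon)$, which depend only on $n$ and $c$. Choose a ball about $0$ in which all sequences have rate $c$ and $\|T^sx-D^sx\|\le\varepsilon^2\|x\|/20$ for each of these pairs. This ball is invariant under $T$.

Suppose that (5) fails for some $x_0\neq0$ in the ball, and define the $u_i$ as before. For $h<i$ and $a:=\frac32\varepsilon$, the estimates (4) give
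$$\|D^su_h\|\le a,\qquad\|D^su_i\|^2\ge1-a^2.$$
Since $D^s$ is nonexpansive and positively homogeneous,
$$1-3a^2\le\|D^su_i-aD^su_h\|^2\le\|u_i-au_h\|^2=1+a^2-2a\langle u_h,u_i\rangle.$$
Thus $\langle u_h,u_i\rangle\le2a=3\varepsilon$, which contradicts Lemma 3.2 with $\beta=3$. Therefore (5), and with it (6), holds throughout the ball. ∎

## 4 Three cones with an exponential constant

Fix $N\ge1$ and $c\in(0,1)$. Equip $\mathbb R^N\times\mathbb R^N\times\mathbb R$ with the Euclidean norm
$$\|(x,y,t)\|^2:=\sum_{i=1}^N\mu_i(x_i^2+y_i^2)+\frac{t^2}9,\qquad\mu_i:=2^{i-N}\left(\frac{9(1-c)}{10c}\right)^{10}.$$
From now on subscripts on $x$ and $y$ denote coordinates. Define
$$\begin{aligned}
A&:=\{(x,0,0)\mid x\ge0\},\\
B&:=\Big\{(x,y,t)\ \Big|\ \sum_i\mu_i\left(10\omega_i^9x_i-9\omega_i^{10}y_i\right)\le t\ \text{ for all }\omega\in\mathbb R_+^N\Big\},\\
A'&:=\left\{(x,y,t)\ \middle|\ x\ge0,\ t\ge0,\ y_i\le\tfrac12x_{i+1}^{10/11}t^{1/11}\ \text{ for }1\le i<N\right\}.
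\end{aligned}$$
These are closed convex cones; for $A'$ this follows from the concavity of weighted geometric means. Moreover $A\subset A'$ and $A\cap B=\{0\}$. We take $\mathcal C=(B,A',A)$, so that $T=P_AP_{A'}P_B$.

**Theorem 4.1** (exponential lower bound for three sets). *For these cones in dimension $2N+1$, every cyclic projections sequence converges to $0$ R-linearly with rate $c$, and*
$$\operatorname{sr}[\mathcal C](0)\ge\kappa_N:=\left(1+2^{(N-1)/10}\frac c{1-c}\right)^{1/2}.$$

The projection onto $B$ hardly changes a dominant coordinate of low index, but it shrinks smaller coordinates by larger factors. The projection onto $A'$ gradually lifts $x_{i+1}$ above $x_i$, after which $P_B$ widens the gap. In the end $x_N$ dominates, and this coordinate has rate $c$. The next two lemmas make this precise.

**Lemma 4.2** (projection onto $B$). *Let $0\ne x\in\mathbb R^N_+$. There are $\tau>0$ and $w\in\mathbb R_+^N$ such that*
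$$x_i=\tau\left(w_i^{11}+\tfrac{10}9w_i^9\right)\quad(1\le i\le N),\qquad\sum_i\mu_iw_i^{20}=1.\tag{8}$$
*With $\xi_i:=\tau w_i^{11}$ and $\eta_i:=\tau w_i^{10}$ we have $P_B(x,0,0)=(\xi,\eta,\tau)$. If $x_i>0$, then*
$$x_i=\left(1+\tfrac{10}9\alpha_i\right)\xi_i,\qquad\text{where }\alpha_i:=w_i^{-2}\ge\mu_i^{1/10}.\tag{9}$$
*The last inequality is an equality if $x_i$ is the only nonzero coordinate.*

*Proof.* For each $\tau>0$ the first $N$ equations in (8) determine $w$, continuously in $\tau$. The sum in (8) tends to $\infty$ as $\tau\downarrow0$ and to $0$ as $\tau\to\infty$. So (8) has a solution.

The arithmetic–geometric mean inequality gives $10\omega_i^9w_i^{11}-9\omega_i^{10}w_i^{10}\le w_i^{20}$, with equality for $\omega_i=w_i$. Hence $(\xi,\eta,\tau)$ belongs to $B$ and satisfies the constraint indexed by $\omega=w$ with equality. With powers taken coordinatewise,
$$(x,0,0)-(\xi,\eta,\tau)=\tfrac\tau9\left(10w^9,-9w^{10},-9\right).$$
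In our inner product this is an outer normal to that constraint, which identifies the projection. The remaining assertions follow from (8). ∎

**Lemma 4.3** (effect of one cycle). *In the setting of Lemma 4.2, write $T(x,0,0)=(x^+,0,0)$. Then $x_1^+=\xi_1$, and the following hold for $1\le i<N$.*

*(i) If $x_i=0$, then $x_{i+1}^+=\xi_{i+1}$.*

*(ii) If $x_i>0$, then $u:=x_{i+1}^+/\xi_i$ is positive and*
$$u\ge\lambda_i\frac{x_{i+1}}{x_i},\qquad\text{where }\lambda_i:=\frac{1+\frac{10}9\mu_i^{1/10}}{1+\frac{16}{15}\mu_i^{1/10}}>1.$$
*If in addition $u\ge3$, then $x_{i+1}^+=\xi_{i+1}$.*

*Proof.* The projection onto $A$ does not change the $x$-part of a point of $A'$. We may therefore write $P_{A'}(\xi,\eta,\tau)=(x^+,y^+,\tau^+)$.

Increasing $t$ preserves membership in $A'$, so $\tau^+\ge\tau$. By (8), the point $(\xi,0,\tau)\in A'$ is at distance $\tau$ from $(\xi,\eta,\tau)$, so $\tau^+\le4\tau$. Consequently
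$$\sigma:=\tfrac12(\tau^+/\tau)^{1/11}\in\left[\tfrac12,\tfrac35\right].$$

With $t$ fixed at $\tau^+$, the projection problem separates. We get $x_1^+=\xi_1$. Because $\mu_{i+1}=2\mu_i$, the coordinate $x_{i+1}^+$ minimizes
$$2(X-\xi_{i+1})^2+\left(\eta_i-\sigma X^{10/11}\tau^{1/11}\right)_+^2\quad\text{over }X\ge0.$$
If $x_i=0$, then $\eta_i=0$, and (i) follows.

Let $x_i>0$ and put $r:=\xi_{i+1}/\xi_i$. We have $\eta_i=\xi_i^{10/11}\tau^{1/11}$ and $\eta_i^2=\alpha_i\xi_i^2$. Thus $u$ minimizes
$$2(U-r)^2+\alpha_i\left(1-\sigma U^{10/11}\right)_+^2\quad\text{over }U\ge0.$$
The right derivative of this function at $0$ is $-\infty$. Hence $u>0$ and
$$r=u-\tfrac{5\sigma}{11}\alpha_iu^{-1/11}\left(1-\sigma u^{10/11}\right)_+.\tag{10}$$
If $u\ge3$, the positive part vanishes. Then $u=r$, that is, $x^+_{i+1}=\xi_{i+1}$.

In all cases $r\le u$. Put $v:=u^{-10/11}$. From (8), (10) and the bounds on $\sigma$,
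$$\frac{x_{i+1}}{\xi_i}=r+\tfrac{10}9\alpha_ir^{9/11}\le r+\tfrac{10}9\alpha_iu^{9/11}\le u\left(1+\alpha_iH(v)\right),$$
where
$$H(v):=v^{1/5}\left(\tfrac{10}9-\tfrac5{22}\left(v-\tfrac35\right)_+\right).$$
We check that $H\le\frac{16}{15}$, using $v^{1/5}\le1+\frac{v-1}5$.

- For $v\le\frac45$, we have $H(v)\le\frac{24}{25}\cdot\frac{10}9=\frac{16}{15}$.
- For $\frac45\le v\le1$, we have $H(v)\le\frac{10}9-\frac1{22}<\frac{16}{15}$.
- For $v\ge1$, we have $H(v)\le\frac{10}9+\frac29(v-1)-\frac5{22}(v-\frac35)\le\frac{10}9-\frac1{11}<\frac{16}{15}$.

Together with (9), this gives
$$\frac{x_{i+1}}{x_i}\le u\,\frac{1+\frac{16}{15}\alpha_i}{1+\frac{10}9\alpha_i}\le\frac u{\lambda_i}.\qquad∎$$

*Proof of Theorem 4.1.* Every sequence lies in $A$ after one cycle, so consider a starting point $(x,0,0)\in A\setminus\{0\}$. Let $p$ be the least index with $x_p>0$. Call an index $i$ *settled* if $x_i>0$ and $x_i^+=\xi_i$ in all sufficiently late cycles. By Lemma 4.3, the coordinates below $p$ remain zero and $p$ is settled.

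Suppose that $i<N$ is settled. In all late cycles the number $u$ of Lemma 4.3(ii) is the new ratio $x_{i+1}^+/x_i^+$. The ratio $x_{i+1}/x_i$ therefore becomes positive, and is then multiplied by at least $\lambda_i>1$ in each cycle. It tends to infinity, so eventually $u\ge3$ and $i+1$ is settled.

By induction, $N$ is settled and $x_i/x_N\to0$ for all $i<N$. In all late cycles (9) gives
$$x_N^+=\xi_N\le\frac{x_N}{1+\frac{10}9\mu_N^{1/10}}=c\,x_N.$$
This proves R-linear convergence with rate $c$.

For the lower bound take $z=(x,0,0)$ with $x=(1,0,\dots,0)$, and put
$$a:=\tfrac{10}9\mu_1^{1/10}=2^{-(N-1)/10}\,\frac{1-c}c.$$
Since $B$ is a cone, Lemma 4.2 gives $\|P_Bz\|^2=\langle z,P_Bz\rangle=\|z\|^2/(1+a)$. As $z\in A\subset A'$,
$$g(z)^2=\operatorname{dist}(z,B)^2=\frac a{1+a}\|z\|^2=\frac{\|z\|^2}{\kappa_N^2}.\qquad∎$$

**Remark 4.4** (length of the slow phase). For the point $z$ just used, (3) gives $\|T^kz\|\ge\|z\|/2$ for all $k\le\kappa_N^2/12$. Thus a method whose sequences all have rate $1/2$ can need exponentially many cycles to halve the error. If the redundant set $A'$ is deleted, the slow phase never ends: Lemma 4.2 gives $(P_AP_B)^kz=(1-\kappa_N^{-2})^kz$.

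## 5 Many polyhedral cones

The next result shows that Theorem 3.4 does not extend to arbitrary intersections.

**Theorem 5.1** (the base grows with the number of sets). *Let $m\ge6$ be even, let $N\ge1$, and let $c\in(0,1)$ satisfy $(1-c)/c\le m^{-2}$. There is a list $\mathcal C$ of $m$ polyhedral cones in $\mathbb R^{2N}$ such that every cyclic projections sequence converges R-linearly with rate $c$ and*
$$\operatorname{sr}[\mathcal C](0)\ge\left(\frac m4\right)^{(N-1)/2}\sqrt{\frac c{1-c}}.$$

We use the familiar device of turning a vector, with little loss of length, by projecting through many small angles; see, for example, [6]. Here it makes each slow coordinate overshoot zero. The constraints attached to that coordinate then drop out, and a faster coordinate takes over.

Write $m=2J+2$. Define angles by
$$\phi_N:=\arccos\sqrt c,\qquad\phi_i:=(m/4)^{(i-N)/2}\phi_N.$$
Since $\phi_N\le\tan\phi_N=\sqrt{(1-c)/c}\le1/m$, we have $\phi_i\le\frac16$ and $J\phi_i\le\frac12$.

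Let $\delta\ge0$. We work with points $(x,y)\in\mathbb R^N\times\mathbb R^N$ in the standard norm and set $x_{N+1}:=0$. For $0\le j\le J$, the cone $U_j$ is defined by
$$(y_i\cos\phi_i-x_i\sin\phi_i)\cos j\phi_i\ge x_{i+1}\sin j\phi_i\qquad(1\le i\le N),\tag{11}$$
$$x_{i+1}\ge\delta x_i\qquad(1\le i\le N-1).\tag{12}$$
For $1\le j\le J$, the cone $V_j$ is defined by
$$y_i\le(x_{i+1}-2\delta x_i)\tan j\phi_i\qquad(1\le i\le N-1),\tag{13}$$
$$x_{i+2}\le-\delta x_i\qquad(1\le i\le N-2).\tag{14}$$
Let $Z:=\{y=0\}$. We take $\mathcal C=(U_0,\dots,U_J,V_J,\dots,V_1,Z)$ and denote its cyclic projections mapping by $T_\delta$.

We first analyze the limiting case $\delta=0$.

**Lemma 5.2** (overshooting). *Let $N\ge2$ and $z\in Z$. If the coordinate $x_1$ of $T_0^kz$ is nonnegative for all $k$, then $T_0z=0$.*

*Proof.* Each cone $U_j$ contains the positive $y_i$-axes, so projecting onto it does not decrease any $y_i$. After the projection onto $U_J$ we thus have $y\ge0$ and $x_2,\dots,x_N\ge0$.

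For $\delta=0$, the projections onto the $V_j$ act separately in the planes $(x_{i+1},y_i)$. For $2\le i<N$ the corresponding planar cones lie in the nonpositive quadrant, so these pairs are sent to $0$. The pair $(x_2,y_1)$ stays in the nonnegative quadrant. Hence every iterate $T_0^kz$ with $k\ge1$ has $y=0$ and $x=(a,b,0,\dots,0)$ with $a,b\ge0$.

We compute one cycle $(a,b)\mapsto(a^+,b^+)$ from such a point. Put
$$\phi:=\phi_1,\qquad\psi:=J\phi,\qquad\ell:=\cos^J\phi,\qquad b_0:=b\cos^2\phi_2,$$
and introduce the rotated coordinates
$$\xi:=x_1\cos\phi+y_1\sin\phi,\qquad\zeta:=y_1\cos\phi-x_1\sin\phi.$$

The projection onto $U_0$ acts separately in the planes $(x_i,y_i)$. It produces $\xi=a\cos\phi$, $\zeta=0$, $x_2=b_0$ and $y_2=b_0\tan\phi_2$.

For $j=1,\dots,J$, consider the projection onto the single half-space (11) with $i=1$. It changes only $(x_2,\zeta)$, which becomes $b_0\cos^j\phi\,(\cos j\phi,\sin j\phi)$. Since $0\le x_2\le b_0$, the other constraints of $U_j$ hold. This point is therefore the projection onto $U_j$.

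After $U_J$ we have
$$x_2=\ell b_0\cos\psi,\qquad y_1=a\cos\phi\sin\phi+\ell b_0\sin\psi\cos\phi,$$
and $x_1$ has reached its final value
$$a^+=a\cos^2\phi-\ell b_0\sin\phi\sin\psi.$$

After the projection onto $V_J$, the vector $(x_2,y_1)$ has argument in $[0,\psi]$. Its length is at least its previous component in the direction $(\cos\psi,\sin\psi)$. Each of the remaining $J$ projections turns it by at most $\phi$, and so multiplies its length by at least $\cos\phi$. It follows that
$$b^+\ge\ell a\cos\phi\sin\phi\sin\psi+\ell^2b_0\cos\phi.$$
Combining the last two displays gives
$$ab^+-ba^+\ge\ell\sin\phi\sin\psi\left(a^2\cos\phi+b^2\cos^2\phi_2\right)-ab\cos^2\phi\left(1-\cos^{2J-1}\phi\,\cos^2\phi_2\right).$$

The bounds on the angles show that each of $\ell$, $\frac{\sin\phi}\phi$, $\frac{\sin\psi}\psi$, $\cos\phi$ and $\cos^2\phi_2$ is at least $\frac{23}{24}$, and $(\frac{23}{24})^4>\frac45$. Since $\phi_2^2=\frac{J+1}2\phi^2$, we also have
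$$1-\cos^{2J-1}\phi\,\cos^2\phi_2\le\left(J-\tfrac12\right)\phi^2+\phi_2^2=\tfrac32J\phi^2.$$
Therefore
$$ab^+-ba^+\ge J\phi^2\left(\tfrac45(a^2+b^2)-\tfrac32ab\right)\ge\frac{J\phi^2}{20}(a^2+b^2).$$

The norm does not increase during a cycle. So if $(a,b)\ne0$, then $(a^+,b^+)\ne0$ and its argument exceeds that of $(a,b)$ by at least $J\phi^2/20$. This cannot continue indefinitely within the nonnegative quadrant. Hence $T_0z=0$. ∎

**Lemma 5.3** (sequences that tend to the origin). *For all sufficiently small $\delta>0$, every sequence $(T_\delta^kz)$ that converges to $0$ does so R-linearly with rate $c$.*

*Proof.* We may assume $z\in Z$. All the cones contain the negative $x_1$-axis, so no projection increases $x_1$. A sequence converging to $0$ therefore has $x_1\ge0$ throughout. If $N=1$, each cycle multiplies $x_1$ by $\cos^2\phi_N=c$, and we are done.

Let $N\ge2$. For $\delta=0$, each $U_j$ and each $V_j$ contains a point satisfying all its inequalities strictly. For $U_j$ take $x=(1,\dots,1)$ and $y$ large; for $V_j$ take $x=(-1,\dots,-1)$ and $-y$ large. Strictly feasible points are therefore dense in these cones, and each remains feasible for small $\delta$. Conversely, limits of feasible points as $\delta\downarrow0$ are feasible for $\delta=0$. Thus the cones converge as $\delta\downarrow0$, and so do their projectors [9, Proposition 4.9]. By nonexpansiveness, $(\delta,z)\mapsto T_\delta^kz$ is continuous at $\delta=0$ for every $k$.

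We claim that, for small $\delta$, every $z\in Z$ with $T_\delta^kz\to0$ satisfies $\|T_\delta z\|\le c\|z\|$. Otherwise there are $\delta_\nu\downarrow0$ and unit vectors $z_\nu\in Z$ violating the claim. A cluster point $z$ satisfies $\|T_0z\|\ge c$, and $x_1\ge0$ along $(T_0^kz)$. This contradicts Lemma 5.2. Applying the claim to each iterate completes the proof. ∎

*Proof of Theorem 5.1.* Choose $\delta>0$ so small that Lemma 5.3 holds for the constructions with $1,\dots,N$ in place of $N$.

Let a cyclic projections sequence converge to $(\tilde x,0)\in C$. Constraint (11) with $i=N$ gives $\tilde x_N\le0$, and then (12) gives $\delta\tilde x_i\le\tilde x_{i+1}\le0$ for all $i<N$. So there is $p\in\{1,\dots,N+1\}$ such that $\tilde x_i<0$ for $i<p$ and $\tilde x_i=0$ for $i\ge p$.

At $(\tilde x,0)$, the constraints (11), (13) and (14) with $i<p$ hold strictly. So does (12) with $i=p-1$, if it is present. The intermediate projections also converge to $(\tilde x,0)$. In all late cycles these constraints can therefore be deleted without changing any projection.

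The remaining constraints split into two independent blocks.

- The variables of index less than $p$ are subject only to the inequalities (12), which are the same in every $U_j$, and to $y=0$ in $Z$. They are constant after one more cycle.
- The variables of index at least $p$, if there are any, are subject to our construction with $N-p+1$ in place of $N$. They tend to $0$, so they converge with rate $c$ by Lemma 5.3.

This proves the assertion on the rate.

Finally, let $z$ be the unit vector along the positive $x_1$-axis. Since $0\in C\subset\{x_1\le0\}$, we have $\operatorname{dist}(z,C)=1$. For $\delta=0$, the point $z$ belongs to $Z$ and to every $V_j$, and it is within $\sin\phi_1$ of every $U_j$. After decreasing $\delta$ if necessary, we therefore have $g(z)\le\phi_1$. Hence
$$\operatorname{sr}[\mathcal C](0)\ge\frac1{\phi_1}\ge\left(\frac m4\right)^{(N-1)/2}\sqrt{\frac c{1-c}}.\qquad∎$$

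We finish by combining the upper and lower bounds.

**Corollary 5.4** (growth of the worst-case constants). *Let $m\ge3$ and $n\ge4$. For every $c\in(0,1)$,*
$$2^{(n-4)/40}\sqrt{\frac{mc}{5(1-c)}}\le K_0(m,n,c)\le6\cdot13^{6n}\sqrt{\frac m{1-c}}.$$
*For every $c\in[1/2,1)$,*
$$m^{(n-4)/720}\sqrt{\frac c{1-c}}\le K(m,n,c)\le6\,(9m)^{6n}\sqrt{\frac m{1-c}}.$$

*Proof.* The upper bounds are Theorems 3.4 and 3.3.

For the lower bounds, note that embedding an example in a larger space, or repeating its last set, preserves its rate and does not decrease its constant. Running $r$ times through a list with rate $c':=c^{1/r}$ produces a list with rate $c$. By Bernoulli's inequality,
$$\frac{1-c'}{c'}\le\frac{1-c}{rc}.\tag{15}$$

Apply Theorem 4.1 with rate $c'$, where $r=\lfloor m/3\rfloor$, and with $N=\lfloor(n-1)/2\rfloor$. This gives
$$K(m,n,c)\ge K_0(m,n,c)\ge2^{(n-4)/40}\sqrt{\frac{\lfloor m/3\rfloor\,c}{1-c}}.$$
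Since $\lfloor m/3\rfloor\ge\max\{1,m/5\}$, the first lower bound follows, and so does the second when $m\le2^{18}$.

For $m>2^{18}$, let $m_0$ be the largest even integer not exceeding $m^{1/3}$, and put $r=m_0^2$. Then $rm_0\le m$ and $m_0/4\ge m^{1/6}$. For $c\ge1/2$, inequality (15) gives $(1-c')/c'\le m_0^{-2}$. Theorem 5.1, applied with $m_0$ sets, rate $c'$ and $N=\lfloor n/2\rfloor$, now yields
$$K(m,n,c)\ge m^{(n-3)/24}\sqrt{\frac c{1-c}}.\qquad∎$$
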